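# A Direct Proof of the Quantum Fisher Information Characterization of the Holevo Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Holevo bound is the infimum of a linear cost over the real symmetric matrices that dominate the complex covariance of some locally unbiased tuple of observables. Yamaguchi and Tajima characterized these matrices for every locally identifiable finite-dimensional model, with a state of any rank: they are exactly those that dominate the inverse quantum Fisher information (QFI) matrices of all the $\beta$-logarithmic derivatives. We give a short proof of this theorem under the same hypotheses. For a matrix that satisfies the QFI constraints strictly, we define observables by a weighted average of the dual $\beta$-logarithmic derivatives. One identity, which follows from the elementary integral of $1/(1+c\cos\phi)$, controls their covariance. Passing to a convergent subsequence then covers non-strict constraints and rank-deficient states together. The proof is self-contained and uses no convex duality, minimax theorem or separation theorem.

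---

Quantum estimation theory asks how accurately the parameters of a state can be inferred from measurements. With one parameter, the answer is given by the quantum Fisher information (QFI) of the symmetric logarithmic derivative (SLD) [1]. With several, the best measurements for the individual parameters can conflict, and the relevant limit is the Holevo bound [2,3]. Collective measurements reach this limit asymptotically in regular models [4–6].

The Holevo bound is defined by a search over tuples of observables, and several works have sought to replace that search by Fisher information. Yamagata [7] introduced the $\beta$-logarithmic derivatives ($\beta$-LDs), which join the SLD to the right logarithmic derivative. Each of them imposes a matrix constraint of Cramér–Rao type. Niu and Yu [8] showed that these constraints together describe the Holevo bound of two-parameter qubit models. Yamaguchi and Tajima [9] proved the general statement: in any locally identifiable finite-dimensional model, the $\beta$-LD constraints cut out exactly the feasible region of the Holevo problem.

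The difficulty is to show that a matrix obeying all the constraints admits suitable observables. Reference [9] rewrites the question in the real coordinates of the semidefinite program of Ref. [10], and then invokes a matrix feasibility theorem proved separately, Theorem H.8 of Ref. [11]. A second route goes through duality. Niu, Liu, Wu, Fan and Yu [12] dualize the trace norm in the weighted Holevo functional and apply Sion's minimax theorem. They solve the inner problem on the spectral subspaces of the dual variable, and extend the solution to $\beta=\pm1$ for singular states. They conclude that the $\beta$-LD constraints are equivalent to the family of all weighted Holevo inequalities. They report that this result was obtained independently, with an earlier derivation in Niu's 2022 thesis. Duality also underlies Yamagata's reduction to finitely many constraints at a fixed weight [13] and Hamada's two-parameter analysis [14].

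In this Letter, we prove the theorem of Ref. [9] by writing the observables down. For each $\beta$, the dual $\beta$-LDs are locally unbiased and saturate the corresponding constraint, but they are generally not Hermitian. We average them over $\beta$ with the arcsine distribution, weighting each by the inverse of the slack in its constraint. The average is Hermitian by symmetry, and a one-line computation bounds its covariance. A limit removes the assumption that the slack is invertible.

That computation rests on an identity familiar from the geometric mean of two positive matrices [15]: the arcsine integral representing the mean [16,17] solves a quadratic matrix equation. We need the identity for indefinite matrices, and we include its short proof. The contribution of this Letter is the averaging construction and the proof it yields. The characterization itself is due to Refs. [9,12].

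***Quantum Cramér–Rao bound.***— Let $\{\rho_\theta\}$ be a differentiable family of states on a finite-dimensional Hilbert space, indexed by an open subset of $\mathbb R^m$. At a fixed point $\theta_0$, denote the state by $\rho=\sum_k\mu_k|k\rangle\langle k|$ and its derivatives by $\partial_1\rho,\dots,\partial_m\rho$. The error covariance $\Sigma_\rho$ of a locally unbiased estimator obeys $\Sigma_\rho\ge(\mathcal F_\rho^0)^{-1}$ [1], where the SLD QFI matrix $\mathcal F^0_\rho$ is the case $\beta=0$ of Eq. (4) below. As in Ref. [9], we assume local identifiability, $\mathcal F_\rho^0>0$. The rank of $\rho$ is arbitrary.

We treat a tuple of operators $A=(A_1,\dots,A_m)$ as a row, that is, as the linear map $v\mapsto\sum_i v_iA_i$ on $\mathbb C^m$. Superoperators then act on it from the left and $m\times m$ matrices from the right. A star denotes the adjoint for the Hilbert–Schmidt inner product, so that $(A^*B)_{ij}=\operatorname{Tr}(A_i^\dagger B_j)$. We write
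$$
T:=(\partial_1\rho,\dots,\partial_m\rho).
$$

***Holevo bound.***— Let $\mathcal X_\rho$ consist of the tuples $X$ of Hermitian operators with
$$
\operatorname{Tr}(\rho X_i)=0\quad(1\le i\le m),\qquad T^*X=I_m. \tag{1}
$$
The complex covariance $Z(X)_{ij}:=\operatorname{Tr}(\rho X_iX_j)$ is a Gram matrix, so $Z(X)\ge0$. With $\mathbb S^m$ the space of real symmetric $m\times m$ matrices, the feasible region and the Holevo bound for a real weight $G\geq0$ are
$$
\mathcal V_\rho:=\{V\in\mathbb S^m:\ V\ge Z(X)\text{ for some }X\in\mathcal X_\rho\},\qquad
C^{\mathrm H}_\rho(G):=\inf_{V\in\mathcal V_\rho}\operatorname{Tr}(GV). \tag{2}
$$

***The $\beta$-LD QFI matrices.***— For $|\beta|<1$, consider the superoperator
$$
\mathbb J_\beta(A):=\frac{1+\beta}{2}\,\rho A+\frac{1-\beta}{2}\,A\rho. \tag{3}
$$
It has the orthonormal eigenbasis $|l\rangle\langle k|$, with eigenvalues $[(1-\beta)\mu_k+(1+\beta)\mu_l]/2$. It is therefore positive semidefinite, and positive definite on
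$$
\mathcal K:=\operatorname{span}_{\mathbb C}\{|l\rangle\langle k|:\ \mu_k+\mu_l>0\}.
$$
Inverses of superoperators are always taken on $\mathcal K$.

The space $\mathcal K$ is closed under $A\mapsto A^\dagger$, and it contains each $\partial_i\rho$. Indeed, for $\psi\in\ker\rho$ the nonnegative function $\langle\psi|\rho_\theta|\psi\rangle$ vanishes at $\theta_0$, so $\langle\psi|\partial_i\rho|\psi\rangle=0$. By polarization, $\langle l|\partial_i\rho|k\rangle=0$ whenever $\mu_k=\mu_l=0$.

The $\beta$-LDs [7] are the entries of $\mathbb J_\beta^{-1}T$, and their QFI matrix is $\mathcal F^\beta_\rho:=T^*\mathbb J_\beta^{-1}T$. In components,
$$
(\mathcal F_\rho^\beta)_{ij}=\sum_{\mu_k+\mu_l>0}\frac{2\langle k|\partial_i\rho|l\rangle\langle l|\partial_j\rho|k\rangle}{(1-\beta)\mu_k+(1+\beta)\mu_l}. \tag{4}
$$
Exchanging $k$ and $l$ gives $\mathcal F_\rho^{-\beta}=(\mathcal F_\rho^\beta)^\top$. Since $\mathcal F^0_\rho>0$, the map $T$ is injective, and hence every $\mathcal F_\rho^\beta$ is positive definite.

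The dual $\beta$-LDs form the tuple $Y_\beta:=\mathbb J_\beta^{-1}T(\mathcal F_\rho^\beta)^{-1}$, which satisfies
$$
T^*Y_\beta=I_m,\qquad \mathbb J_\beta Y_\beta=T(\mathcal F_\rho^\beta)^{-1}. \tag{5}
$$
Because $\operatorname{Tr}\mathbb J_\beta(A)=\operatorname{Tr}(\rho A)$ and $\operatorname{Tr}\partial_i\rho=0$, the second relation shows that the entries of $Y_\beta$ have zero mean in $\rho$. If $\rho>0$, all these definitions and facts hold at $\beta=\pm1$ as well.

***Main result.***— The theorem to be proved is the following.

**Theorem 1** (Yamaguchi and Tajima [9]; see also [12]). *For a finite-dimensional model with $\mathcal F_\rho^0>0$ and $\rho$ of any rank,*
$$
\mathcal V_\rho=\bigcap_{\beta\in[0,1)}\{V\in\mathbb S^m:\ V\ge(\mathcal F_\rho^\beta)^{-1}\}. \tag{6}
$$
*In particular, for every real symmetric $G\ge0$, the bound $C_\rho^{\mathrm H}(G)$ is the infimum of $\operatorname{Tr}(GV)$ over the right-hand side.*

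We deduce it from an explicit formula. Denote the arcsine average over $\beta\in[-r,r]$ by
$$
\langle g_\beta\rangle_r:=\frac1\pi\int_0^\pi g_{r\cos\phi}\,d\phi .
$$

**Theorem 2.** *In the setting of Theorem 1, let $0<r<1$; if $\rho>0$, then $r=1$ is also allowed. Let $V\in\mathbb S^m$ satisfy $\Delta_\beta:=V-(\mathcal F_\rho^\beta)^{-1}>0$ for all $|\beta|\le r$, and put*
$$
N:=\langle\Delta_\beta^{-1}\rangle_r,\qquad X:=\langle Y_\beta\Delta_\beta^{-1}\rangle_r\,N^{-1}. \tag{7}
$$
*Then $X\in\mathcal X_\rho$, its entries lie in $\mathcal K$, and*
$$
V-\frac{1+r}{2}Z(X)-\frac{1-r}{2}Z(X)^\top=N^{-1}\Delta_r^{-1}N^{-1}>0. \tag{8}
$$

Both proofs follow the example below. We make three comments on the construction.

First, Eq. (7) involves no optimization. The closest earlier formula is Eq. (7) of Ref. [12], which also combines dual $\beta$-LDs with matrix coefficients. To give optimal observables, that formula needs the spectral decomposition of a maximizer of the dual problem for a chosen weight. To pass from weighted bounds to Eq. (6), one must further show that $\mathcal V_\rho$ is closed and convex, and separate it from an exterior point. Here $X$ is computed directly from $V$, so none of these steps arises.

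Second, Theorem 1 requires only $r<1$. We never need the limits of $(\mathcal F_\rho^\beta)^{-1}$ or $Y_\beta$ at $\beta=\pm1$, and singular states call for no separate analysis.

Third, when $\rho>0$ and the constraints are strict on $[-1,1]$, the choice $r=1$ gives $V>Z(X)$ at once. For an arbitrary $V$ in the right-hand side of Eq. (6), the formula applied to $V/r$ gives observables with $Z(X)\le V/r^2$ for each $r<1$. Exact feasibility is then obtained at a limit point, for which we claim no closed form.

***An explicit construction for a qubit model.***— The following example shows what the average accomplishes. It is not used in the proofs. Fix $0<s<1$ and consider, at $\theta=0$, the model
$$
\rho_\theta=\tfrac12\Big[I+s\sigma_z+\theta_1\sigma_x+\theta_2\big(\sigma_y+\sqrt{1-s^2}\,\sigma_z\big)\Big].
$$
Put $\zeta:=(\sigma_z-sI)/\sqrt{1-s^2}$ and $b:=\beta s$, and take $V=\operatorname{diag}(1+a,1)$ with $a>0$. The calculation in the Supplemental Material shows that $\Delta_\beta>0$ on $[-1,1]$, with
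$$
\Delta_\beta^{-1}=\frac1a\begin{pmatrix}1&-\mathrm ib\\ \mathrm ib&2a+b^2\end{pmatrix},\qquad
Y_\beta\Delta_\beta^{-1}=\frac1a\Big(\sigma_x+\mathrm ib\zeta,\ \ -\mathrm ib\sigma_x+a\sigma_y+(a+b^2)\zeta\Big). \tag{9}
$$
Suppose that the averages in Eq. (7) are taken with any symmetric distribution of $\beta$ on $[-1,1]$, with second moment $\kappa$. The anti-Hermitian terms cancel, leaving
$$
X=\big(\sigma_x,\ t\sigma_y+(1-t)\zeta\big),\qquad t=\frac{a}{2a+\kappa s^2},\qquad
V-Z(X)=\begin{pmatrix}a&-\mathrm ist\\ \mathrm ist&2t(1-t)\end{pmatrix}.
$$
The last matrix is positive semidefinite exactly when $2a\ge(1-2\kappa)s^2$. Thus the dual SLDs ($\kappa=0$) fail for small $a$, and so does the uniform average ($\kappa=1/3$). The arcsine average has $\kappa=1/2$ and succeeds for every $a>0$.

***Proof of Theorems 1 and 2.***— We begin with the property of the arcsine average that drives the argument. For positive definite matrices, it is the Riccati equation for the geometric mean of $P_r^{-1}$ and $P_{-r}^{-1}$ [16,17]. Invertibility is all that it requires.

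**Lemma.** *Let $P_\beta=P_0+\beta P'$ be square matrices, invertible for all $\beta\in[-r,r]$. Then $M:=\langle P_\beta^{-1}\rangle_r$ satisfies $MP_{-r}M=P_r^{-1}$.*

*Proof.* Put $C:=rP_0^{-1}P'$, so that $P_{r\cos\phi}=P_0(I+C\cos\phi)$. By hypothesis, the spectrum of $C$ lies in the connected open set $D:=\mathbb C\setminus\{c\in\mathbb R:|c|\ge1\}$. We have $M=f(C)P_0^{-1}$, where
$$
f(C):=\frac1\pi\int_0^\pi(I+C\cos\phi)^{-1}d\phi .
$$
The claim $MP_{-r}MP_r=I$ therefore reads
$$
f(C)(I-C)f(C)(I+C)=I. \tag{10}
$$
For a scalar $c\in(-1,1)$, this is the standard integral $f(c)=(1-c^2)^{-1/2}$. Since $f$ is holomorphic on $D$, Eq. (10) holds for every scalar in $D$, and hence for every diagonalizable matrix with spectrum in $D$. Such matrices are dense in the open set of all matrices with spectrum in $D$, on which $f$ is continuous. ∎

We also record that, by Eq. (3), every tuple $X$ of Hermitian operators satisfies
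$$
X^*\mathbb J_\beta X=\frac{1-\beta}{2}Z(X)+\frac{1+\beta}{2}Z(X)^\top. \tag{11}
$$

*Proof of Theorem 2.* For $|\beta|\le r$, define a self-adjoint superoperator on $\mathcal K$, affine in $\beta$, by
$$
\mathbb P_\beta:=TVT^*-\mathbb J_\beta .
$$
Equation (5) gives
$$
\mathbb P_\beta Y_\beta=T\Delta_\beta. \tag{12}
$$
If $\mathbb P_\beta A=0$ with $A\in\mathcal K$, then $\Delta_\beta T^*A=Y_\beta^*\mathbb P_\beta A=0$. Hence $T^*A=0$, so $\mathbb J_\beta A=0$, and so $A=0$. Thus $\mathbb P_\beta$ is invertible, and Eqs. (12) and (5) yield
$$
\mathbb P_\beta^{-1}T=Y_\beta\Delta_\beta^{-1},\qquad T^*\mathbb P_\beta^{-1}T=\Delta_\beta^{-1}. \tag{13}
$$
In terms of the self-adjoint superoperator $\mathbb M:=\langle\mathbb P_\beta^{-1}\rangle_r$, Eq. (7) becomes
$$
N=T^*\mathbb MT>0,\qquad X=\mathbb MTN^{-1}.
$$
In particular, $T^*X=I_m$. The entries of $X$ lie in $\mathcal K$ and have zero mean, because the same is true of each $Y_\beta$.

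Since $V$ is real, $\mathbb P_\beta(A)^\dagger=\mathbb P_{-\beta}(A^\dagger)$, and the inverses obey the same relation. The average is invariant under $\beta\mapsto-\beta$, so $\mathbb M(A)^\dagger=\mathbb M(A^\dagger)$. Therefore $\mathbb MT$ has Hermitian entries, $N$ is real, and $X$ has Hermitian entries. This proves $X\in\mathcal X_\rho$.

Finally, using $T^*X=I_m$, the Lemma and Eq. (13),
$$
V-X^*\mathbb J_{-r}X=X^*\mathbb P_{-r}X=N^{-1}T^*\,\mathbb M\mathbb P_{-r}\mathbb M\,TN^{-1}=N^{-1}T^*\mathbb P_r^{-1}TN^{-1}=N^{-1}\Delta_r^{-1}N^{-1}.
$$
By Eq. (11), this is Eq. (8). ∎

*Proof of Theorem 1.* The inclusion $\subset$ is the usual Cramér–Rao argument [2,7]. Let $V\in\mathbb S^m$ satisfy $V\ge Z(X)$ with $X\in\mathcal X_\rho$. Transposing gives $V\ge Z(X)^\top$, so Eqs. (11), (1) and (5) imply
$$
V\ \ge\ X^*\mathbb J_\beta X=(\mathcal F_\rho^\beta)^{-1}+(X-Y_\beta)^*\mathbb J_\beta(X-Y_\beta)\ \ge\ (\mathcal F_\rho^\beta)^{-1}.
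$$

Conversely, let $V\in\mathbb S^m$ satisfy $V\ge(\mathcal F_\rho^\beta)^{-1}$ for all $\beta\in[0,1)$. Then $V>0$, and transposing extends the constraints to $\beta\in(-1,1)$. For $0<r<1$ we have $V/r>V$, so Theorem 2 applies to $V/r$ and provides a tuple $X^{(r)}\in\mathcal X_\rho$ with entries in $\mathcal K$. Since $Z\ge0$ and $Z^\top\ge0$, Eq. (8) gives
$$
rZ(X^{(r)})\le\frac{1+r}{2}Z(X^{(r)})\le \frac Vr. \tag{14}
$$
The diagonal entries show that $\operatorname{Tr}[X_i^{(r)}\mathbb J_0(X_i^{(r)})]\le V_{ii}/r^2$. As $\mathbb J_0$ is positive definite on $\mathcal K$, the tuples $X^{(r)}$ stay bounded as $r\to1$, and they converge along some sequence $r_n\to1$. The limit $X$ belongs to the closed set $\mathcal X_\rho$, and $Z(X)\le V$ by Eq. (14). Hence $V\in\mathcal V_\rho$, which proves Eq. (6).

The statement about $C_\rho^{\mathrm H}(G)$ follows from Eq. (2) for every $G\ge0$, singular or not. ∎

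---

---

## Supplemental Material

We verify Eq. (9). In the qubit model, Eq. (3) gives
$$
\mathbb J_\beta(\sigma_x)=\tfrac12(\sigma_x+\mathrm ib\sigma_y),\qquad
\mathbb J_\beta(\sigma_y)=\tfrac12(\sigma_y-\mathrm ib\sigma_x),\qquad
\mathbb J_\beta(\zeta)=\tfrac12\sqrt{1-s^2}\,\sigma_z. \tag{S.1}
$$
It follows that
$$
Y:=\Big(\sigma_x+\tfrac{\mathrm ib}{2}(\zeta-\sigma_y),\ \ \tfrac12(\sigma_y+\zeta)\Big),\qquad
B:=\frac12\begin{pmatrix}2-b^2&-\mathrm ib\\ \mathrm ib&1\end{pmatrix} \tag{S.2}
$$
satisfy $\mathbb J_\beta Y=TB$. A direct calculation also gives $T^*Y=I_2$. Hence $\mathcal F_\rho^\beta B=I_2$ and $Y=Y_\beta$. For $V=\operatorname{diag}(1+a,1)$,
$$
\Delta_\beta=V-B=\frac12\begin{pmatrix}2a+b^2&\mathrm ib\\ -\mathrm ib&1\end{pmatrix}. \tag{S.3}
$$
This matrix has positive diagonal entries and determinant $a/2$, so it is positive definite. Inverting it and multiplying $Y$ by the inverse gives Eq. (9).
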